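# Approximate Synthesis from Satisficing and Temporal Goals: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Kavraki, Vardi, and Wells reduce synthesis from an LTL goal and a discounted-sum threshold to a parity game, up to an additive error in the threshold, for discount factors $1+2^{-k}$. Their proof defines a rounded discounted sum, shows that it converges, bounds its error, and builds an automaton for it. We give a proof that needs no rounded sum. It uses an automaton with one transition rule, verified by a telescoping sum and a one-step induction. The proof covers finite turn-based games with integer costs, every rational discount factor $d>1$, and every rational threshold. For the original parameters, the error is the same and the parity game is no larger. The environment's guarantee is that each play has low cost or violates the formula. We show that the original wording must be read in this play-by-play sense, since it is false otherwise.

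## 1 Introduction

In reactive synthesis, one looks for a strategy that meets a specification however the environment behaves (Pnueli and Rosner 1989). Specifications in planning often have two parts: a *hard* constraint, written as a formula $\varphi$ of Linear Temporal Logic (LTL), and a *soft* constraint, which asks that a discounted sum of rewards reach a threshold $v$. The second is called a *satisficing* goal.

For an integer discount factor $d$, the satisficing goal is recognized by a *comparator automaton*, and the two goals can be combined by a product (Bansal, Chaudhuri, and Vardi 2018; Bansal, Chatterjee, and Vardi 2021). For fractional $d$, exact comparators need not exist. The main theorem of Bansal et al. (2022, Theorem 4) recovers a reduction to parity games at the price of an error $d\varepsilon$ in the threshold, for $d=1+2^{-k}$ and $\varepsilon=2^{-p}$ with $k,p$ positive integers. If costs are bounded in absolute value by $\mu$, their comparator for threshold $0$ has $\mathcal O(\mu/((d-1)^2\varepsilon))$ states.

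Two methods for building approximate comparators are known, both studied by Boker and Henzinger (2014). The first is *truncation*, which ignores all weights after the $N$-th. Cano et al. (2026) use it for monitors with real-valued registers. Truncation is easy to justify, but it does not give the bound above: storing the first $N$ weights takes $(2\mu+1)^N$ states, and here $N\ge 2^k$.

The second method is *rounding*, in which the automaton keeps a rounded, rescaled sum of the weights read so far. This is the method of Bansal (2020) and Bansal et al. (2022). It gives a small automaton, but their analysis is long. It introduces a new aggregate function, proves that the limit defining it exists, bounds the accumulated error, and relates the function to the runs of a finite automaton. Nonzero thresholds need a further construction.

One can also avoid comparators by solving the parity game first and then optimizing inside its winning region (see Chatterjee et al. 2017). That route depends on solving the given game. The theorem considered here instead provides a product that can be written down before anything is solved.

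The contribution of this paper is a short proof of that theorem, including its size bound. Our automaton keeps a *promise* that the discounted sum of the unread weights is below a number $c$. After each weight, it moves to the weakest promise in a fixed finite set that implies the current one. It accepts when no such promise exists. Since each promise implies the previous one exactly, there is no accumulated error to estimate. The proof works for all rational $d>1$, $\varepsilon>0$, and $v$. We depart from the printed theorem in one respect: the alternative guaranteed to the environment holds play by play. Proposition 1 shows that this correction is necessary.

The ingredients have precedents. Tracking the sum required of the unread suffix is standard (Boker, Henzinger, and Otop 2015; Bertrand et al. 2026). Telescoping a bounded sequence of promises is the idea behind self-generation in repeated games (Abreu, Pearce, and Stacchetti 1990), and McMahan (2024) uses a grid of value demands in constrained reinforcement learning. Our automaton is a close relative of the rounding automata, and the product is the one used by Bansal et al. (2022). What we add is a form of the comparator whose correctness can be checked directly against the true discounted sum.

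## 2 Preliminaries

### 2.1 Automata and Specifications

**Discounted sums.** Let $\mu\ge1$ be an integer and $\Sigma=\{-\mu,\dots,\mu\}$. For $d>1$, the discounted sum of $W=w_0w_1\dots\in\Sigma^\omega$ is
$$DS(W,d)=\sum_{n\ge0}\frac{w_n}{d^n}.$$
It lies in $[-M,M]$, where $M=\mu d/(d-1)$.

**Automata.** All automata are finite, deterministic, and complete, and they read infinite words. A *co-safety automaton* accepts a word if its run reaches a designated sink. A *parity automaton* assigns a natural number, called a priority, to each state. It accepts a word if the largest priority seen infinitely often on its run is even.

**Linear Temporal Logic.** We use one standard fact. For every LTL formula $\varphi$ over a finite set of propositions $\mathcal{AP}$, one can construct a deterministic parity automaton (DPA) over $2^{\mathcal{AP}}$ that accepts exactly the words satisfying $\varphi$ (Vardi and Wolper 1994; Piterman 2007).

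### 2.2 Games on Graphs

**Reachability and parity games.** A game is played on a finite directed graph $(V,E)$ in which every state has a successor. Each state belongs to the *system* or to the *environment*. Starting at an initial state $u_0$, the owner of the current state picks a successor. The resulting infinite path is a *play*.

A *strategy* picks a player's moves as a function of the path so far. It *ensures* a property if every play consistent with it has that property, and it is *winning* if it ensures that its player wins.

In a *reachability game*, the system wins the plays that visit a target set. In a *parity game*, states have priorities, and the system wins the plays whose largest infinitely recurring priority is even. The environment wins all other plays.

**Quantitative games.** A *quantitative game* $G$ is a game graph with a cost function $\gamma:E\to\Sigma$, a labelling $\mathcal L:V\to2^{\mathcal{AP}}$, and a discount factor $d>1$. The *cost* of a play $u_0u_1\dots$ is the discounted sum of its cost sequence $\gamma(u_0,u_1)\gamma(u_1,u_2)\dots$. The play *satisfies* $\varphi$ if $\mathcal L(u_0)\mathcal L(u_1)\dots$ does.

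## 3 Problem Formulation and Overview

A system strategy is *$v$-satisficing* if it ensures cost at least $v$, and *$\varphi$-satisfying* if it ensures $\varphi$. An environment strategy is *$v$-satisficing* if it ensures cost less than $v$.

**Problem (Approximate synthesis).** Given a quantitative game $G$, an LTL formula $\varphi$, a threshold $v$, and an approximation factor $\varepsilon>0$, find one of the following:

- a system strategy that is $v$-satisficing and $\varphi$-satisfying;
- an environment strategy under which every play has cost less than $v+d\varepsilon$ or violates $\varphi$.

**Proof overview.** The problem only requires us to tell costs of at most $v$ from costs of at least $v+d\varepsilon$. Section 4 builds a co-safety automaton that does so. We never need to know how it behaves between these values. Section 5 takes its product with the game.

## 4 Comparator Construction

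**Theorem 1.** *Let $\mu\ge1$ be an integer, and let $d>1$, $\varepsilon>0$, and $v$ be rational. There is a co-safety automaton $\mathcal A$ over $\Sigma$ with at most*
$$K=\left\lceil\frac{2\mu}{(d-1)^2\,\varepsilon}\right\rceil+3$$
*states such that, for every $W\in\Sigma^\omega$:*

1. *if $\mathcal A$ rejects $W$, then $DS(W,d)<v+d\varepsilon$;*
2. *if $\mathcal A$ accepts $W$, then $DS(W,d)>v$.*

*Proof.* Put $\eta=d\varepsilon$ and $h=(d-1)\eta$, and let
$$C=\{-M+\eta+jh \;:\; j=0,1,\dots,\lceil 2M/h\rceil\}.$$
Taking $j=\lceil(t+M)/h\rceil$ shows that
$$\text{for every } t\in[-M,M] \text{ there is } b\in C \text{ with } t+\eta\le b<t+d\eta. \tag{1}$$

The states of $\mathcal A$ are the numbers in $C$, the initial state $c_0=v+\eta$, and an accepting sink $\top$. Since $2M/h=2\mu/((d-1)^2\varepsilon)$, there are at most $K$ states. From a number $c$, on reading $a$, the automaton moves to the **largest** $c'\in C$ such that
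$$a+\frac{c'}{d}<c. \tag{2}$$
If there is none, it moves to $\top$. Let $c_0c_1\dots$ be the run on $W=w_0w_1\dots$.

*Item 1.* If the run avoids $\top$, then (2) gives $w_n<c_n-c_{n+1}/d$ for all $n$. The $c_n$ are bounded, so
$$DS(W,d)<\sum_{n\ge0}\left(\frac{c_n}{d^n}-\frac{c_{n+1}}{d^{n+1}}\right)=c_0=v+d\varepsilon.$$

*Item 2.* Suppose that $DS(W,d)\le v$, and let $t_n=DS(w_nw_{n+1}\dots,d)$. We show by induction that $c_n\ne\top$ and $c_n\ge t_n+\eta$, so that $W$ is rejected. This holds for $n=0$. Assume it for $n$, and take $b$ from (1) with $t=t_{n+1}$. Then
$$w_n+\frac bd\;<\;w_n+\frac{t_{n+1}}d+\eta\;=\;t_n+\eta\;\le\;c_n.$$
So $b$ is a candidate in (2). Hence $c_{n+1}\ne\top$ and $c_{n+1}\ge b\ge t_{n+1}+\eta$. ∎

Each transition takes a constant number of arithmetic operations to compute. The successor of $c$ on $a$ is the element of $C$ with index
$$j=\min\left\{\left\lceil\frac{2M}h\right\rceil,\ \left\lceil\frac{d(c-a)+M-\eta}{h}\right\rceil-1\right\},$$
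or $\top$ if this index is negative.

**Example.** Let $d=\frac32$, $\varepsilon=\frac12$, $\mu=1$, and $v=0$. Then $C$ consists of the multiples of $\frac38$ from $-\frac94$ to $\frac{15}4$. The word $-1,-1,1^\omega$ has discounted sum $-\frac13$, and its run $\frac34,\frac94,\frac{15}4,\frac{15}4,\dots$ rejects. The word $1^\omega$ has discounted sum $3$, and its run $\frac34,-\frac34,\top,\dots$ accepts.

**Comparison with the original construction.** For $d=1+2^{-k}$ and $\varepsilon=2^{-p}$ with integers $k,p\ge1$, we have $K=\mu2^{2k+p+1}+3$ for every threshold. The automaton of Bansal et al. (2022) for threshold $0$ has $\mu2^{2k+p+1}+2^k+1\ge K$ states. In the reduction, Theorem 1 replaces the following parts of their argument, numbered as in the arXiv version:

- the rounded sum $\mathsf{DSLow}$ and its convergence (Lemma 1 and Theorem 5);
- its error bound (Lemma 2 and Theorem 1);
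- the correspondence between runs and rounded gaps, the invariance of two sinks, and the characterization of $\mathsf{DSLow}\ge0$ by finite prefixes (Theorem 2);
- the encoding of a nonzero threshold by a lasso sequence.

We neither use nor reprove these statements. The characterization by prefixes in fact fails at the boundary: the word $0^\omega$ has $\mathsf{DSLow}=0$, but its rounded gap stays at $0$ and never reaches the accepting sink.

## 5 Reactive Synthesis from Satisficing and Temporal Goals

Let $\mathcal A$ be the automaton of Theorem 1, with state set $S$ and transition function $\delta$.

### 5.1 Satisficing Goals

We begin with the case that has no formula, which is Theorem 3 of Bansal et al. (2022).

**Theorem 2.** *Let $G$ be a quantitative game with costs in $\{-\mu,\dots,\mu\}$ and rational discount factor $d>1$. Let $v$ and $\varepsilon>0$ be rational, and let $K$ be as in Theorem 1. There is a reachability game $\mathsf{GA}$ with at most $K|V|$ states and $K|E|$ edges such that:*

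- *a winning system strategy in $\mathsf{GA}$ yields a $v$-satisficing system strategy in $G$;*
- *a winning environment strategy in $\mathsf{GA}$ yields a $(v+d\varepsilon)$-satisficing environment strategy in $G$.*

*Proof.* The states are the pairs $(u,c)\in V\times S$, each belonging to the owner of $u$. The initial state is $(u_0,c_0)$, and the target is $V\times\{\top\}$. For each $(u,u')\in E$ and $c\in S$, there is an edge from $(u,c)$ to $(u',\delta(c,\gamma(u,u')))$.

Since $\mathcal A$ is deterministic and complete, every path of $G$ from $u_0$ lifts to exactly one path of $\mathsf{GA}$ from $(u_0,c_0)$. This identifies the plays and strategies of the two games. The system wins a play exactly when $\mathcal A$ accepts its cost sequence, so both claims follow from Theorem 1. ∎

### 5.2 Satisficing and Temporal Goals

The main theorem follows by adding a DPA to the product.

**Theorem 3.** *Let $G$ be a quantitative game with costs in $\{-\mu,\dots,\mu\}$ and rational discount factor $d>1$. Let $v$ and $\varepsilon>0$ be rational, and let $K$ be as in Theorem 1. Let $\varphi$ be an LTL formula, and let $\mathcal P$ be a DPA for $\varphi$ with state set $Q$. There is a parity game $\mathsf{GA}$ such that:*

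- *a winning system strategy in $\mathsf{GA}$ yields a $v$-satisficing and $\varphi$-satisfying system strategy in $G$;*
- *a winning environment strategy in $\mathsf{GA}$ yields an environment strategy in $G$ under which every play has cost less than $v+d\varepsilon$ or violates $\varphi$.*

*The game has at most $K|V||Q|$ states, at most $K|E||Q|$ edges, and at most one more priority than $\mathcal P$. It is built from $G$ and $\mathcal P$ with a constant number of arithmetic operations per edge.*

*Proof.* Let $\mathcal P$ have initial state $q_0$, transition function $\delta_{\mathcal P}$, and priority function $\Omega$. The states of $\mathsf{GA}$ are the triples $(u,q,c)\in V\times Q\times S$, each belonging to the owner of $u$. The initial state is $(u_0,q_0,c_0)$. Each $(u,u')\in E$ gives the edges
$$(u,q,c)\longrightarrow\bigl(u',\ \delta_{\mathcal P}(q,\mathcal L(u)),\ \delta(c,\gamma(u,u'))\bigr).$$
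The priority of $(u,q,c)$ is $\Omega(q)$ if $c=\top$, and $1$ otherwise. The stated bounds follow from this definition and the formula for $\delta$ in Section 4.

Both automata are deterministic and complete, so the plays and strategies of $\mathsf{GA}$ are again those of $G$. If a play never reaches $\top$, all its priorities are $1$ and the system loses. If it does reach $\top$, its priorities agree with those of $\mathcal P$ from then on. Hence the system wins a play exactly when $\mathcal A$ accepts its cost sequence and the play satisfies $\varphi$.

By Theorem 1, a play won by the system therefore has cost greater than $v$ and satisfies $\varphi$. A play won by the environment has cost less than $v+d\varepsilon$ or violates $\varphi$. ∎

In every finite parity game, one of the players has a winning strategy that depends only on the current state (Emerson and Jutla 1991). Solving $\mathsf{GA}$ thus solves the problem of Section 3, with a strategy whose memory is $Q\times S$.

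**Simpler temporal goals.** As in the original reduction, simpler formulas give simpler games. If $\mathcal P$ is a co-safety automaton with accepting sink $f$, then $\mathsf{GA}$ is a reachability game with target $V\times\{f\}\times\{\top\}$. If $\mathcal P$ is *weak*, meaning that its priority is constant on each strongly connected component, then so is $\mathsf{GA}$. Indeed, within one component of $\mathsf{GA}$, the state $q$ stays in one component of $\mathcal P$, and $c=\top$ holds everywhere or nowhere.

**The environment's guarantee.** Taken literally, the second item of Theorem 4 in Bansal et al. (2022) gives the environment either a strategy ensuring low cost or a strategy ensuring $\neg\varphi$. Their product, like ours, allows the reason for the environment's win to vary with the play. No construction can meet the literal reading.

**Proposition 1.** *Let $d>1$ and $\varepsilon>0$ satisfy $d\varepsilon\le1$, as they do when $d=1+2^{-k}$ and $\varepsilon=2^{-p}$ with $k,p\ge1$. There are $G$, $\varphi$, and $v$ for which none of the following exists:*

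1. *a $v$-satisficing and $\varphi$-satisfying system strategy;*
2. *a $(v+d\varepsilon)$-satisficing environment strategy;*
3. *an environment strategy that ensures $\neg\varphi$.*

*Proof.* The game has three states $u_0,x,y$, all belonging to the system. The edge $(u_0,x)$ has cost $0$, the edge $(u_0,y)$ has cost $2$, and $x$ and $y$ have self-loops of cost $0$. The proposition $g$ holds only at $x$. Let $\varphi=\mathsf F g$ ("eventually $g$") and $v=1$.

There are two plays. The play through $x$ satisfies $\varphi$ and has cost $0<v$. The play through $y$ violates $\varphi$ and has cost $2\ge v+d\varepsilon$. Neither meets both goals, which excludes item 1. The environment's only strategy allows both plays, which excludes items 2 and 3. ∎

Since every parity game has a winner, no parity game satisfies the literal statement on this instance.

## 6 Conclusion

The approximate reduction from satisficing and temporal goals to parity games needs only an automaton that separates discounted sums of at most $v$ from those of at least $v+d\varepsilon$. Choosing the weakest sufficient promise from a finite grid gives such an automaton for all rational $d>1$, $\varepsilon>0$, and $v$. This proves the main theorem of Bansal et al. (2022), with the environment's guarantee stated play by play, at no loss in error or size.
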